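# The Value of Randomness Beyond Noise: Concentrated Differential Privacy and Mixup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many private algorithms credit their privacy to noise alone. They compose Gaussian, Laplace or other pure-DP steps, each calibrated for the worst case over all remaining randomness. Randomness such as *mixup* can lower the privacy loss further. We ask how much it can gain over the *best* noise-only algorithm, and give two answers for zero-concentrated differential privacy (zCDP).

First, every $\rho$-zCDP algorithm on $n$ records with finite domain and range can be simulated on every input, to any fixed total variation error, by adaptively adding Laplace or Gaussian noise to scalar queries. The total budget is $O(\rho\log n+(\rho\log n)^{2/3})$, whatever the sizes of the domain and range. For $1/\log n\le\rho\le1$, this is optimal up to a constant under standard composition.

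Second, a polynomial loss is unavoidable when $\rho$ is very small. We construct a task that a hybrid of label mixup and Laplace noise solves with $\rho=O(n^{-2}\log^2n)$, while every adaptive composition of Gaussian and pure-DP mechanisms needs a budget above $n^{-16/9}$.

The results are information-theoretic: the simulator is inefficient, and the hard tasks have very long records.

## 1 Introduction

The standard recipe for differential privacy (DP) is to compute a function of bounded sensitivity, add noise [DMNS06], repeat adaptively, and apply a composition theorem [DRV10]. Concentrated DP [DR16, BS16] describes the guarantee that this recipe produces. For $\alpha>1$, let $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\mathbb E_{P'}(dP/dP')^\alpha$ be the Rényi divergence. Datasets $x,x'\in\mathcal X^n$ are adjacent if their Hamming distance $d(x,x')$ is one.

**Definition 1 ($\rho$-zCDP [BS16]).** *An algorithm $A:\mathcal X^n\to\mathcal Y$ is $\rho$-zCDP if $D_\alpha(A(x)\|A(x'))\le\alpha\rho$ for all adjacent $x,x'$ and all $\alpha>1$.*

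We use two facts from [BS16]. A pure $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP, and this implication holds for each pair of inputs separately. Also, a $\rho$-zCDP algorithm satisfies, for all $x,x'$,

$$D_\alpha(A(x)\|A(x'))\le\alpha\rho\,d(x,x')^2. \tag{1}$$

**Randomness beyond Noise:** Definition 1 does not say where the randomness comes from. Xiao and Devadas [XD21] proposed to credit the randomness that learning algorithms already contain. Their example is *mixup* [ZCDLP18], a random convex combination of inputs. They found that a hybrid of mixup and Laplace noise has roughly the worst-case privacy loss of the noise alone, but a smaller average loss, and so composes better.

That comparison is with the same algorithm run without mixing. It leaves open whether the gain could also be obtained by adding noise to better-chosen queries. We therefore ask: *Can noise reproduce whatever any source of randomness achieves? If so, at what price?*

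**Existing Results on the Power of Noise:** The published answers that we know concern particular tasks. Gaussian noise is nearly optimal for linear queries in several regimes [NTZ13, ENU20] and for unbiased mean estimation [NT24]. Closest to our question, Steinke [Ste25] asked whether Gaussian noise on low-sensitivity queries can match the exponential mechanism for private selection. Leeman and Manurangsi [LM25] showed that it can, up to a factor $(\log\log|\mathcal Y|)^{O(1)}$ in the error. We consider all zCDP algorithms, and we ask to reproduce their output distributions.

### 1.1 A High-level Picture of Methodology and Contribution

We first specify what it means to credit privacy to noise alone.

**Definition 2 (Noise protocol).** *A noise protocol draws public coins independently of the data, and then runs a bounded number of steps. Its history consists of the coins and the answers so far. As a function of the history, it chooses numbers $\epsilon_{t,1},\dots,\epsilon_{t,n}\ge0$ and one of the following as step $t$.*

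- *A **Gaussian step** releases $f(x)+\mathcal N(0,I)$. Here $f$ is any vector-valued function such that changing record $i$ of any dataset moves $f$ by at most $\epsilon_{t,i}$ in $\ell_2$.*
- *A **pure step** runs any mechanism such that changing record $i$ of any dataset changes the probability of any event by a factor of at most $e^{\epsilon_{t,i}}$.*

*The output is a function of the final history. The protocol has **standard budget** $b$, respectively **per-record budget** $b$, if on every history*

$$\frac12\sum_t\max_i\epsilon_{t,i}^2\le b,\qquad\text{respectively}\qquad \max_i\frac12\sum_t\epsilon_{t,i}^2\le b .$$

A standard budget is also a per-record budget, and either one certifies $b$-zCDP [BS16, FZ21]. Pure steps include the Laplace mechanism, the exponential mechanism and the sparse vector technique. Allowing them all strengthens our lower bounds. The one thing a budget may not do is average the privacy loss over the coins and the earlier answers.

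**Definition 3 (Simulation).** *A protocol simulates $A$ with error $\gamma$ if, for every $x$, its output on $x$ is within total variation distance $\gamma$ of $A(x)$.*

For the upper bound, we fix the randomness of $A$ by correlated sampling. This groups datasets into cells, one for each output. We then discard the datasets at which erasing a few records has an unusually large effect. Two nearby datasets become equal once the records on which they differ are erased, so this test involves only subsets of $[n]$, and the size of $\mathcal X$ never enters. After pruning, few cells lie near the input. Noisy distance queries then find the right cell, one distance scale at a time.

For the polynomial lower bound, we locate the moment at which a protocol commits to its answer, and fork it there many times. Each fork recovers a different secret, although changing those secrets barely affects what any fork does after committing. The secrets must therefore have leaked earlier, and the budget is too small for that.

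**Contributions and Organization:** Fix the simulation error at $1/4$ and let $n$ be large.

- In Section 2, we simulate every $\rho$-zCDP algorithm with finite domain and range by scalar Laplace or Gaussian steps of standard budget $O(\rho\log n+(\rho\log n)^{2/3})$ (Theorem 1).
- In Section 3, we give a hybrid of mixup and Laplace noise that solves a labeling task with $\rho=O(n^{-2}\log^2n)$ (Theorem 2).
- In Section 4, we show that noise protocols need a per-record budget above $n^{-16/9}$ for that task (Theorem 3). This is $\rho^{8/9}$ up to logarithms. We also show that simulation can require standard budget $\Omega(\rho\log n)$ whenever $1/n\le\rho\le1$ (Theorem 4).

Thus, for $1/\log n\le\rho\le1$, the largest possible advantage over noise with standard composition is a factor $\Theta(\log n)$ in $\rho$. For very small $\rho$, the advantage can be polynomial.

## 2 Noise-only Architecture: Simulating Concentrated DP

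**Theorem 1** *Let $\mathcal X$ and $\mathcal Y$ be finite, let $A:\mathcal X^n\to\mathcal Y$ be $\rho$-zCDP with $\rho>0$, and let $0<\gamma<1$. Put $u=\rho\ln(n+1)$. Then $A$ is simulated with error $\gamma$ by a noise protocol whose standard budget satisfies*

$$b\le C\big(u+\ln(2/\gamma)\big),\qquad\text{and also}\qquad b\le C\gamma^{-2}u^{2/3}\quad\text{if }u\le1, \tag{2}$$

*where $C$ is an absolute constant. The protocol only adds noise to real-valued queries of sensitivity one, in at most $1+\log_2n$ adaptive rounds. The noise may be all Laplace or all Gaussian, and its scales are fixed in advance.*

**Example 1:** Let $f:\mathcal X^n\to\mathbb R^m$ be any function, possibly nonlinear, of $\ell_2$ sensitivity one. Let $A$ release $f(x)+\mathcal N(0,I)$, rounded to a finite set. Querying the coordinates separately may cost a standard budget of $m/2$. Theorem 1 gives scalar queries of total budget $O(\log n)$ for every $m$.

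We now set up the proof. Write $p_x(y)=\Pr[A(x)=y]$. By (1), all $p_x$ have the same support, so we may assume that they are positive. Fix a default record in $\mathcal X$. Let $x^{-R}$ be $x$ with the records in $R\subseteq[n]$ replaced by the default. For an integer $k\ge0$, define

$$p^+_{x,k}(y)=\max_{|R|\le k}p_{x^{-R}}(y),\qquad p^-_{x,k}(y)=\min_{|R|\le k}p_{x^{-R}}(y),\qquad \phi(k)=2\rho k^2+2\sqrt u\,k^{3/2}.$$

If $x$ and $z$ differ exactly on $R$, then $x^{-R}=z^{-R}$. Hence

$$p^-_{z,k}(y)\le p^+_{x,k}(y)\qquad\text{whenever }d(x,z)\le k. \tag{3}$$

**Lemma 1.** *For all $x$ and $k$, both $\sum_yp^+_{x,k}(y)$ and $\sum_yp_x(y)^2/p^-_{x,k}(y)$ are at most $e^{\phi(k)}$.*

*Proof.* The case $k=0$ is trivial. Let $Y\sim p_x$ and $\Lambda_R=p_{x^{-R}}(Y)/p_x(Y)$. The two sums are $\mathbb E\max_R\Lambda_R$ and $\mathbb E\max_R\Lambda_R^{-1}$, where $R$ ranges over at most $(n+1)^k$ sets. Applying (1) at orders $\alpha$ and $\alpha+1$ gives $\mathbb E\Lambda_R^{\pm\alpha}\le e^{\alpha(\alpha+1)\rho k^2}$. Therefore

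$$\mathbb E\max_R\Lambda_R^{\pm1}\le\Big(\sum_R\mathbb E\Lambda_R^{\pm\alpha}\Big)^{1/\alpha}\le\exp\Big(\frac{k\ln(n+1)}\alpha+(\alpha+1)\rho k^2\Big).$$

Take $\alpha=1+\sqrt{\ln(n+1)/(\rho k)}$. ∎

Let $\eta=\gamma/6$, and let $k_0$ be the least positive integer with $\phi(k_0)>\eta$. Put

$$k_j=2^jk_0,\qquad \eta_j=2^{-j}\eta,\qquad B_j=e^{\phi(k_j)}/\eta_j .$$

As public coins, draw independent standard exponential variables $(E_y)_{y\in\mathcal Y}$, and set

$$y^*(x)=\arg\min_yE_y/p_x(y).$$

Then $y^*(x)$ has law $p_x$. The minimum value is a standard exponential variable, independent of $y^*(x)$. Given the coins, call a dataset $x$ *good* if

- **(G1)** $y^*(x^{-R})=y^*(x)$ whenever $|R|<k_0$, and
- **(G2)** $E_{y^*(x)}\le B_j\,p^-_{x,k_j}(y^*(x))$ for all $j\ge1$.

The *cell* $G_y$ is the set of good datasets $z$ with $y^*(z)=y$. Let $U_0=\{y:G_y\ne\emptyset\}$. For $y\in U_0$, put $s_y(x)=d(x,G_y)\le n$. The cells depend only on the coins, so each $s_y$ has sensitivity at most one.

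**Lemma 2.** *Fix $x$. With probability at least $1-4\eta$ over the coins, all of the following hold.*

*(a) $x$ is good, so that $s_{y^*(x)}(x)=0$.*

*(b) $s_y(x)\ge k_0$ for every $y\in U_0$ other than $y^*(x)$.*

*(c) For every $j\ge1$, at most $B_j^2$ elements $y\in U_0$ have $s_y(x)\le k_j$.*

*Proof.* For (G1), write $p^\pm=p^\pm_{x,k_0-1}$, and recall that $\phi(k_0-1)\le\eta$. Suppose that $E_y/p^-(y)<E_{y'}/p^+(y')$ for all $y'\ne y$. Then $y^*(x^{-R})=y$ whenever $|R|<k_0$. These events are disjoint for different $y$, and the event for $y$ has probability

$$\frac{p^-(y)}{p^-(y)+\sum_{y'\ne y}p^+(y')}\ge e^{-\eta}p^-(y).$$

By Cauchy–Schwarz and Lemma 1, $\sum_yp^-(y)\ge e^{-\eta}$. So (G1) holds with probability at least $e^{-2\eta}\ge1-2\eta$.

For (G2), the independence of the minimum and the minimizer gives

$$\mathbb E\,\frac{E_{y^*(x)}}{p^-_{x,k_j}(y^*(x))}=\sum_y\frac{p_x(y)^2}{p^-_{x,k_j}(y)}\le e^{\phi(k_j)}.$$

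By Markov's inequality, (G2) fails with probability at most $\sum_{j\ge1}\eta_j=\eta$.

Part (b) follows from (a). Indeed, if a good $z$ differs from $x$ on a set $R$ with $|R|<k_0$, then (G1) gives $y^*(z)=y^*(z^{-R})=y^*(x^{-R})=y^*(x)$.

For (c), suppose $s_y(x)\le k_j$. Applying (G2) at a nearest point of $G_y$, and then (3), gives $E_y\le B_jp^+_{x,k_j}(y)$. By Lemma 1, the expected number of such $y$ is at most $B_je^{\phi(k_j)}=\eta_jB_j^2$. So (c) fails with probability at most $\eta$. ∎

For $U\subseteq U_0$, let $s_U=\min_{y\in U}s_y$, with $s_\emptyset=n$. This function also has sensitivity at most one.

> **Algorithm 1** Simulation by scalar queries
>
> Draw the coins $(E_y)$ and form the cells and $U_0$.
>
> **for** $j=0,1,\dots$ while $k_j\le n$ **do**
>
> 1. Let $m_j=\lceil150\ln B_{j+1}\rceil$. Take independent public random signs $\sigma_l(y)$, for $l\in[m_j]$ and $y\in\mathcal Y$.
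> 2. For each $l$, let $U^\pm=\{y\in U_j:\sigma_l(y)=\pm1\}$. Release $h_l(x)=\frac12\big(s_{U^-}(x)-s_{U^+}(x)\big)$, adding Laplace noise of scale $k_j/6$ or Gaussian noise of standard deviation $k_j/6$.
> 3. Let $U_{j+1}$ consist of those $y\in U_j$ for which $\sigma_l(y)$ differs from the sign of the $l$-th answer for at most $m_j/8$ indices $l$.
>
> **Output** the surviving element if there is exactly one, and a fixed element otherwise.

*Proof of Theorem 1.* Fix $x$ and coins $(E_y)$ for which the conclusions of Lemma 2 hold. Write $y^*=y^*(x)$. We maintain the invariant that $y^*\in U_j$ and that every other $y\in U_j$ has $s_y(x)\ge k_j$. It holds for $j=0$.

Under the invariant, $\sigma_l(y^*)h_l(x)\ge k_j/2$ for every $l$. Given the signs, each answer therefore disagrees with $\sigma_l(y^*)$ independently, with probability at most $1/40$. By Hoeffding's inequality, $y^*$ is eliminated with probability at most $e^{-m_j/50}$.

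If $y^*$ and another $y$ both survive, their signs differ in at most $m_j/4$ places. For a fixed $y$, this has probability at most $e^{-m_j/8}$. By Lemma 2(c), only $B_{j+1}^2$ candidates need to be eliminated. So round $j$ breaks the invariant with probability at most

$$2B_{j+1}^2e^{-m_j/50}\le2/B_{j+1}\le2\eta_{j+1}.$$

Once $k_j>n$, the invariant says that $U_j=\{y^*\}$. The output thus equals $y^*(x)\sim p_x$, except with probability $6\eta=\gamma$.

Each query of round $j$ costs $\frac12(6/k_j)^2$ on every history. Since $m_j=O(\phi(k_j)+j+\ln(1/\eta))$,

$$b=\sum_{j:\,k_j\le n}\frac{18m_j}{k_j^2}=O\Big(u+\sqrt{\frac u{k_0}}+\frac{\ln(1/\eta)}{k_0^2}\Big).$$

Using $k_0\ge1$ gives the first bound in (2). For the second, note that one of the two terms of $\phi(k_0)$ exceeds $\eta/2$. Hence

$$k_0^{-2}\le\max\{4\rho/\eta,\ (4/\eta)^{4/3}u^{2/3}\}.$$

Also $\sqrt{u/k_0}=(u^{2/3})^{3/4}(k_0^{-2})^{1/4}\le u^{2/3}+k_0^{-2}$. When $u\le1$, we have $\rho\le2u\le2u^{2/3}$, and the second bound follows. ∎

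## 3 Hybrid Architecture of Mixup and Noise: Label Mixing

We now describe a task on which the average-case effect identified in [XD21] is polynomially large. Let $n\ge16$, $k=\lceil n^{2/3}\rceil$ and $V=n^2$. Call each $k$-element subset of $[n]$ a *committee*. A record is a table that assigns a label in $[V]$ to every committee.

A *labeling* $\psi$ gives each committee $S$ a true label $\psi(S)\in[V]$. It defines a dataset $x^\psi$ in which each label is known to the members of its committee:

$$x^\psi_i(S)=\psi(S)\ \text{ if }i\in S,\qquad x_i^\psi(S)=1\ \text{ otherwise.}$$

Let $\mathcal C$ be the set of all datasets $x^\psi$. Changing $q$ labels changes at most $qk$ records.

**The Labeling Task:** On input $x^\psi$, output a pair $(S,\psi(S))$. The algorithm may choose any committee $S$. Privacy is required on all datasets, including those outside $\mathcal C$.

Write $e_v\in\mathbb R^V$ for the one-hot encoding of the label $v$. Let $g(z)=\min\{1,\max\{0,2z-\frac12\}\}$, applied coordinatewise to vectors, and let $w(x)=\max\{0,1-16\,d(x,\mathcal C)/n\}$.

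> **Algorithm 2** Label mixup with Laplace noise
>
> 1. Draw a uniformly random committee $S$, and mix its members' labels: $\mu_S(x)=\frac1k\sum_{i\in S}e_{x_i(S)}$.
> 2. Let $F_S(x)=w(x)\,g(\mu_S(x))$. Add independent Laplace noise of scale $1/(8\ln n)$ to each coordinate.
> 3. **Output** $S$ and the index of the largest noisy coordinate.

**Theorem 2** *Algorithm 2 solves the labeling task with probability at least $1-n^{-2}$ for every $\psi$. It is $O(n^{-2}\log^2n)$-zCDP.*

*Proof.* We have $F_S(x^\psi)=e_{\psi(S)}$. The answer is correct unless some noise coordinate has magnitude at least $1/2$, which has probability at most $Vn^{-4}=n^{-2}$.

Fix adjacent $x,x'$. Then $|w(x)-w(x')|\le16/n$ and $\|\mu_S(x)-\mu_S(x')\|_1\le2/k$. The function $g$ is 2-Lipschitz, and $0\le g(z)\le2z$ for $z\geq0$. So for every $S$,

$$\|F_S(x)-F_S(x')\|_1\le32/n+4/k\le36/k .$$

Given $S$, the absolute privacy loss is therefore at most $\epsilon_1=288\ln n/k$.

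For most $S$ the loss is much smaller. If $w(x)=w(x')=0$, there is no loss at all. Otherwise, both datasets agree with some $x^\psi$ outside a set $R$ of at most $n/16+1\le n/8$ records. If $|S\cap R|\le k/4$, then $g(\mu_S(x))=g(\mu_S(x'))=e_{\psi(S)}$. In that case only $w$ changes, and the absolute loss is at most $\epsilon_0=128\ln n/n$. By Hoeffding's inequality for sampling without replacement [Hoe63],

$$\Pr\big[|S\cap R|>k/4\big]\le e^{-k/32}.$$

Let $D_\alpha$ be the divergence between the two output laws. Since $S$ is independent of the data, averaging over it gives

$$e^{(\alpha-1)D_\alpha}\le e^{\alpha(\alpha-1)\epsilon_0^2/2}+e^{-k/32}\big(e^{(\alpha-1)\epsilon_1}-1\big).$$

Suppose $(\alpha-1)\epsilon_1\le k/64$. We use $e^z-1\le ze^z$, and $\ln(a+z)\le\ln a+z$ for $a\ge1$ and $z\ge0$, to get

$$D_\alpha\le\alpha\epsilon_0^2/2+\epsilon_1e^{-k/64}.$$

For larger $\alpha$, we have $D_\alpha\le\epsilon_1\le64\alpha\epsilon_1^2/k$. Since $k^3\ge n^2$, both bounds are $\alpha\cdot O(n^{-2}\log^2n)$. ∎

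**What the Mixing Contributes:** If we treat $S$ as a public coin, Algorithm 2 is a noise protocol of budget $\epsilon_1^2/2=O(n^{-4/3}\log^2n)$. The improvement in Theorem 2 comes entirely from crediting the randomness of the mixing weights. We show next that no choice of queries recovers it.

## 4 Analysis of the Budget-Utility Tradeoff

**Theorem 3** *For all sufficiently large $n$, every noise protocol with per-record budget $n^{-16/9}$ solves the labeling task with probability less than $1/2$ when $\psi$ is uniformly random. In particular, it does not simulate Algorithm 2 with error $1/4$.*

We need three lemmas. Write $\chi(P\|P')=\mathbb E_{P'}(dP/dP')^2$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$P(\mathcal E)^2\le\chi(P\|P')\,P'(\mathcal E). \tag{4}$$

A *segment* of a protocol starts at a fixed history and stops by a rule that depends only on the history.

**Lemma 3.** *Consider a protocol with per-record budget $b$. Let $P,P'$ be the laws of a segment on two datasets that differ only in the records of $R$. Put $\delta_t=\sum_{i\in R}\epsilon_{t,i}$.*

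*(a) If $\sum_t\delta_t^2\le c$ always holds along the segment, then $\chi(P\|P')\le e^c$.*

*(b) One can always take $c=2b|R|^2$.*

*(c) If the segment is a single pure step, then $dP/dP'\le e^{|R|\sqrt{2b}}$.*

*Proof.* Let $\Lambda_t$ be the likelihood ratio of step $t$. Take expectations under $P'$, given the past. For a Gaussian step, $\mathbb E\Lambda_t^2\le e^{\delta_t^2}$ by direct computation. For a pure step, $\Lambda_t\in[e^{-\delta_t},e^{\delta_t}]$ and $\mathbb E\Lambda_t=1$, so

$$\mathbb E\Lambda_t^2\le e^{\delta_t}+e^{-\delta_t}-1\le e^{\delta_t^2}.$$

The partial products of $\Lambda_t^2e^{-\delta_t^2}$ therefore form a supermartingale, which proves (a). Part (b) follows from $\delta_t^2\le|R|\sum_{i\in R}\epsilon_{t,i}^2$, and (c) from $\epsilon_{t,i}\le\sqrt{2b}$. ∎

**Lemma 4.** *Define the cost of each step as $\max_i\epsilon_{t,i}^2$, or alternatively as $(\sum_i\epsilon_{t,i})^2$. Suppose the total cost is always at most $W$, and let $\theta>0$. Without changing its output law or its budgets, we can cut the protocol into at most $2W/\theta+1$ consecutive segments, called blocks. Each block is either **small**, with total cost at most $2\theta$, or **large**, consisting of one pure step. The history before a block determines its type.*

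*Proof.* A Gaussian step with query $f$ can be replaced by $m$ steps with query $f/\sqrt m$. The sum of their answers, divided by $\sqrt m$, has the original law. So we may assume that all Gaussian steps cost at most $\theta$.

Make each step of cost above $\theta$ a large block. Group the other steps consecutively, closing a block when its cost reaches $\theta$, when a large block comes next, or when the protocol ends. At most $W/\theta$ blocks have cost at least $\theta$. Every other block either precedes a large block or is last. ∎

We write $H_j$ for the history after block $j$, so that $H_0$ consists of the public coins. We append empty blocks when needed.

**Lemma 5.** *For each labeling $\psi$, let $\mu_\psi$ be a nonnegative measure and $\nu_\psi$ a probability measure on pairs $(S,v)$. Suppose that $\mu_\psi\le K\nu_{\psi'}$ whenever $\psi$ and $\psi'$ differ in at most $q$ labels. Then, for uniform $\psi$,*

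$$\mathbb E\sum_{S_1,\dots,S_q\ \mathrm{distinct}}\ \prod_{l=1}^q\mu_\psi(S_l,\psi(S_l))\le(K/V)^q .$$

*Proof.* Fix distinct $S_1,\dots,S_q$. Generate $\psi$ from a uniform $\psi'$ by overwriting these $q$ labels with independent uniform values $v_1,\dots,v_q$. The expected product is at most

$$(K/V)^q\sum_{v_1,\dots,v_q}\mathbb E\prod_l\nu_{\psi'}(S_l,v_l).$$

Now sum over the committees and use that $\nu_{\psi'}$ has mass one. ∎

*Proof of Theorem 3.* Suppose that a protocol with per-record budget $b=n^{-16/9}$ succeeds with probability at least $1/2$. Set

$$q=\lceil n^{2/9}\rceil,\qquad M=5q,\qquad Q=8Mq=40q^2 .$$

Then $2bn^2\le2q$ and $2b(qk)^2\le32$. Apply Lemma 4 with the cost $(\sum_i\epsilon_{t,i})^2$, with $W=2q$ and with $\theta=1$. We may then assume that there are exactly $M$ blocks.

**Step 1: The moment of commitment.** Let $a_j(o\mid h,\psi)$ be the probability that the protocol outputs $o$ when it is continued on $x^\psi$ from $H_j=h$. Define its heavy part by

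$$\bar a_j(o\mid h,\psi)=a_j(o\mid h,\psi)\cdot\mathbf 1\{a_j(o\mid h,\psi)\ge1/Q\}.$$

If $\psi$ and $\psi'$ differ in at most $q$ labels, then Lemma 3(b) and (4) give

$$\bar a_j(o\mid h,\psi)\le Q\,a_j(o\mid h,\psi)^2\le Qe^{32}a_j(o\mid h,\psi'). \tag{5}$$

Let $O$ be the actual output, and let $\tau$ be the least $j$ with $a_j(O\mid H_j,\psi)\ge1/Q$. Since $H_M$ determines $O$, we have $\tau\le M$.

The coins $H_0$ are independent of $\psi$. By (5) and Lemma 5 for a single committee, the probability of success with $\tau=0$ is at most $Qe^{32}/V$. This is below $1/4$ for large $n$. We can therefore fix $j\in[M]$ with

$$\Pr[\text{success and }\tau=j]\ge1/(4M). \tag{6}$$

**Step 2: Forking.** Consider the following experiment, with law $P$. Draw $\psi$ and run the protocol on $x^\psi$ up to $H_{j-1}$. Then continue it $q$ times independently, still on $x^\psi$. Let $\mathcal E$ be the event that

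- all $q$ forks output correct pairs, with distinct committees, and
- in each fork, the output has $a_j\ge1/Q$ at that fork's history $H_j$.

Given $\psi$ and $H_{j-1}$, define a weight $\omega_S$ for each committee $S$. If $a_{j-1}((S,\psi(S))\mid H_{j-1},\psi)\ge1/Q$, put $\omega_S=0$. Otherwise, let $\omega_S$ be the probability that a fork outputs $(S,\psi(S))$ with $a_j\ge1/Q$. Then every $\omega_S$ is at most $1/Q$, and (6) gives $\mathbb E\sum_S\omega_S\ge1/(4M)$.

When distinct committees are chosen one at a time, each choice excludes a weight of at most $q/Q$. Jensen's inequality gives

$$P(\mathcal E)\ge\mathbb E\Big(\sum_S\omega_S-\frac qQ\Big)_+^q\ge(8M)^{-q}=(40q)^{-q}. \tag{7}$$

**Step 3: Removing the data from the past.** Fix any dataset $x^0$. Define a second experiment, with law $P'$, by making two changes. First, generate $H_{j-1}$ on $x^0$. Second, if block $j$ is small, run it on $x^0$ in every fork. Everything else still runs on $x^\psi$.

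By Lemma 3, the first change contributes a factor of at most $e^{2q}$ to $\chi$. Given $\psi$ and $H_{j-1}$, the second contributes at most $e^2$ per fork. Hence

$$\chi(P\|P')\le e^{4q}. \tag{8}$$

Under $P'$, the history $H_{j-1}$ is independent of $\psi$. Fix its value, and let $\pi_\psi$ be the law of $H_j$ in one fork. If block $j$ is small, then $\pi_\psi$ does not depend on $\psi$. If it is large, Lemma 3(c) gives $\pi_\psi\le e^6\pi_{\psi'}$ whenever the labelings differ in at most $q$ places. In either case, (5) shows that

$$\mu_\psi(o)=\int\bar a_j(o\mid h,\psi)\,\pi_\psi(dh),\qquad\nu_\psi(o)=\int a_j(o\mid h,\psi)\,\pi_\psi(dh)$$

satisfy the hypothesis of Lemma 5 with $K=Qe^{38}$. The expectation in that lemma is exactly the conditional probability of $\mathcal E$. Therefore

$$P'(\mathcal E)\le(Qe^{38}/V)^q. \tag{9}$$

Substituting (7), (8) and (9) into (4), and taking $q$-th roots, gives

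$$V\le40^3e^{42}q^4=O(n^{8/9}).$$

This contradicts $V=n^2$ for large $n$. ∎

Finally, the logarithm in Theorem 1 cannot be removed, even by using vector-valued queries and arbitrary pure steps.

**Theorem 4** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1/n\le\rho\le1$. Some $\rho$-zCDP algorithm on $n$ records, with finite domain and range, cannot be simulated with error $1/2$ by any noise protocol of standard budget $c\rho\ln n$.*

The proof is given in Appendix A. The algorithm used there has per-record budget $\rho$, so Theorem 4 measures a limitation of standard composition. Theorem 3 also holds for per-record budgets.

## 5 Other Related Works and Conclusion

Correlated sampling was used to relate DP to replicability by Bun et al. [BGH$^+$23]. Testing the privacy loss on all small deletions of the input appears in the work of Ghazi et al. on user-level DP [GKK$^+$23]. Privately querying the distance to a set of datasets goes back to propose-test-release [DL09], which also motivates the weight $w$ in Algorithm 2. Theorem 1 combines these ideas with a count of nearby cells at every scale.

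The proof of Theorem 3 borrows the idea of forking from cryptography [PS00]. Its use of repeated runs to amplify a correlation resembles the monitor argument of [BNS$^+$16]. Theorem 4 adapts pointer chasing [NW93]. Privacy guarantees for noisy mixup itself are also studied in [BGC$^+$21], and the optimality of Gaussian noise among additive mechanisms in [WBP26].

For zCDP, randomness beyond noise has a real but bounded value. It can give a polynomial advantage over every noise protocol. Yet scalar noise of budget $O(\rho\log n+(\rho\log n)^{2/3})$ reproduces any such algorithm with finite domain and range, up to a fixed error.

We have not determined the exponent for small $\rho$: our bounds place it between $2/3$ and $8/9$. The lower bounds do not cover accounting in which a record's charge depends on its actual value, as in [FZ21]. The upper bound does not cover algorithms that satisfy only approximate DP. It also remains open whether an efficient algorithm on short records can have a polynomial advantage.

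## A Proof of Theorem 4

**The instance.** Set

$$J=\lfloor\tfrac14\log_4n\rfloor,\qquad r_j=4^j\lceil\rho^{-1/2}\ln n\rceil,\qquad N_0=\lfloor e^{\rho r_0^2/32}\rfloor,\qquad N_j=N_{j-1}^{16}.$$

For large $n$, uniformly in $\rho\in[1/n,1]$, and for $0\le j\le J$,

$$r_0+\dots+r_j\le2r_j\le n,\qquad\frac{\rho r_j^2}{64}\le\ln N_j\le\frac{\rho r_j^2}{32},\qquad\ln N_0\ge\frac{\ln^2n}{64}. \tag{10}$$

Choose disjoint groups of records, where group $j$ has size $r_j$. A record consists of an element of $[N_0]$ and, for each $j\in[J]$, a table $[N_{j-1}]\to[N_j]$.

Draw $v_0\in[N_0]$ and tables $T_1,\dots,T_J$ independently and uniformly, and put $v_j=T_j(v_{j-1})$. In the input $x$, the records of group $0$ carry $v_0$, and those of group $j\ge1$ carry $T_j$. All other fields have fixed default values. The goal is to output $v_J$.

**A $\rho$-zCDP algorithm.** Process the groups in order. A record of group $0$ votes for its element of $[N_0]$. A record of group $j\ge1$ votes for the value of its $j$-th table at the previous winner. Add $\mathcal N(0,1/\rho)$ noise to each vote count, and declare the largest count the winner. Output the last winner.

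Given the earlier answers, each record affects only one histogram, whose $\ell_2$ sensitivity is $\sqrt2$. So the algorithm is $\rho$-zCDP. On $x$, it fails with probability at most

$$\sum_jN_je^{-\rho r_j^2/4}\le\sum_jN_j^{-7}=o(1).$$

**Leakage per block.** It remains to show that a protocol of standard budget $b=2^{-15}\rho J$ outputs $v_J$ with probability $o(1)$. Apply Lemma 4 with the cost $\max_i\epsilon_{t,i}^2$, with $W=2b$ and with $\theta=2^{-12}\rho$. There are at most $J/2+1$ blocks, and we pad their number to $J$.

Let $x^{(j)}$ be $x$ with groups $0,\dots,j$ set to default values. It depends only on $T_{>j}=(T_{j+1},\dots,T_J)$, and $d(x,x^{(j)})\le2r_j$. Comparing runs on $x$ with runs on $x^{(j)}$, we claim that

$$\chi\le N_j^{1/8}\ \text{ for any one block},\qquad\chi\le N_j^{J}\ \text{ for any initial segment}. \tag{11}$$

For a small block, Lemma 3(a) gives $\ln\chi\le8\theta r_j^2=2^{-9}\rho r_j^2$. For a large block, Lemma 3(c) gives $\ln\chi\le2r_j\sqrt{2b}$. This is also at most $2^{-9}\rho r_j^2$, because $r_j\ge8\sqrt{J/\rho}$ for large $n$. For an initial segment, Lemma 3(b) gives $\ln\chi\le8br_j^2$. Now (11) follows from (10).

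**Eliminating one block.** Let $m=16J$. Let $\beta_j$ be the supremum of $\Pr[v_j\in L]$ over all lists $L\subseteq[N_j]$ of size at most $m$ that are computed from $(H_j,T_{>j})$. The protocol succeeds with probability at most $\beta_J$, and $\beta_0\le m/N_0$. We show that, for $j\ge1$,

$$\beta_j\le\beta_{j-1}+2/N_0. \tag{12}$$

Fix such a list $L$. Let $L'$ be the set of values that belong to $L$ with probability at least $N_j^{-1/4}$ when block $j$ is run from $H_{j-1}$ on $x^{(j)}$. Then $L'$ is a function of $(H_{j-1},T_{>j})$, and $|L'|\le mN_j^{1/4}\le N_j^{1/2}$. Conditioning on $x$ and $H_{j-1}$, and using (4) and (11), we obtain

$$\Pr[v_j\in L\setminus L']\le\big(N_j^{1/8}N_j^{-1/4}\big)^{1/2}=N_j^{-1/16}\le1/N_0 .$$

Next let $L''=T_j^{-1}(L')$. This is a function of $(H_{j-1},T_{>j-1})$, and it contains $v_{j-1}$ whenever $v_j\in L'$. If $H_{j-1}$ were generated on $x^{(j)}$, then $L'$ would be independent of $T_j$. In that experiment,

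$$\Pr\big[|L''|\ge m\big]\le\big(N_{j-1}N_j^{-1/2}\big)^m=N_j^{-7J}.$$

By (4) and (11), the same event has probability at most $N_j^{-3J}\le1/N_0$ in the real experiment. Replacing $L''$ by the empty list on this event gives an admissible list for $v_{j-1}$, which proves (12).

Iterating (12) gives $\beta_J\le18J/N_0=o(1)$. The algorithm above succeeds with probability $1-o(1)$ on the same random input, so the protocol cannot simulate it with error $1/2$. Since $J=\Theta(\log n)$, the theorem follows. ∎
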